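# Score-Based Discrete Diffusion with Sublinearly Many Score Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based discrete diffusion models generate a sequence in $[S]^d$ by repeatedly evaluating a learned score. For the uniform forward process and worst-case data, existing guarantees need a number of evaluations at least linear in $d$. We give a sampler that goes below this barrier when the score error is polynomially small. It uses score estimators at only $\tilde O(\sqrt d)$ predefined time points. For fixed $S$ and a fixed early-stopping time, it handles every data distribution with $d^{1/2+o(1)}$ evaluations in expectation, and the exponent $1/2$ is optimal. When the target is the data distribution itself, $\tilde O(d^{2/3}S^{1/3})$ evaluations suffice, again with no assumption on the data. Both bounds are polylogarithmic in the inverse accuracy. We also prove a lower bound of $\tilde\Omega(\min\{d,\sqrt{dS}\})$ evaluations, and show that constant score error forces a nearly linear number.

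## 1 Introduction

Discrete diffusion models corrupt categorical data with a Markov process and learn to undo the corruption (Austin et al., 2021). In the continuous-time Markov chain (CTMC) formulation of Campbell et al. (2022), the learned object is a vector of probability ratios called the discrete score (Lou et al., 2024). Each evaluation of the score is a forward pass of a network, so the number of evaluations measures the cost of a sample.

Zhang, Chen and Gu (2025) analyzed the uniform forward process on $[S]^d$ when the score is learned at predefined time points. Their main theorem gives KL error $\epsilon$ with about $\mathrm{poly}(S/\delta)\sqrt{d/\epsilon}$ time points, where $\delta$ is the early-stopping time. Between two time points their sampler simulates a CTMC and needs a new score after every jump. Its total number of evaluations is therefore linear in $d$.

Later work gave sharp bounds for $\tau$-leaping and bounds that adapt to the data, but these remain linear in $d$ in the worst case. The best lower bound for general samplers is $\tilde\Omega(\sqrt d)$, and it has been matched only for random codes (Chen and Wang, 2026). For Gaussian diffusion, the same gap was recently closed using the probability flow ODE (Chen et al., 2026; Wang and Zhang, 2026). That method extrapolates along smooth trajectories, which a finite state space does not have.

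Our contributions are as follows.

1. We give, to our knowledge, the first sampler for uniform discrete diffusion whose number of evaluations is sublinear in $d$ for every data distribution. In both settings of Zhang et al., early stopping and bounded data score, it makes $d^{1/2+o(1)}$ evaluations when the other parameters are fixed (Theorem 1). In general it makes $\tilde O(d^{2/3}S^{1/3})$ evaluations (Theorem 2).
2. We show that a polynomial saving over $d$ requires both a small alphabet and a polynomially small score error (Theorem 3).
3. We replace the comparison of path measures by a conservation law for flows. This lets the sampler make many jumps with frozen rates, and correct for the freezing exactly on a tree of coordinate blocks.

**Notation.** Throughout, $d,S\ge2$. We write $x^{\backslash i}$ for $x$ without coordinate $i$, and $x^{\backslash i}\odot b$ for $x$ with that coordinate set to $b$. The uniform laws on $[S]$ and on $\mathcal X=[S]^d$ are $\pi$ and $\pi^d$. We put $u_\pm=\max\{\pm u,0\}$ and $D_I(u\Vert v)=\sum_a(v_a-u_a+u_a\log(u_a/v_a))$. The symbol $\lesssim$ hides universal constants, and $\tilde O,\tilde\Omega$ hide logarithmic factors.

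## 2 Related Work

**Table 1.** Score evaluations for the uniform process. The accuracy $\epsilon$ is in KL divergence in the first four rows and in total variation (TV) below them. Corollary 1 transfers our upper bounds to KL. The last four rows concern polynomially small score error. DTC is the dual total correlation, which can be of order $d\log S$.

| Data | Evaluations | Reference |
|---|---|---|
| any, $S=2$ | $\tilde O(d)$ | Chen and Ying (2024) |
| early stopped, or bounded score | $\tilde O(dS)$ | Zhang et al. (2025, Appendix D) |
| any | $\tilde O(d/\epsilon)$ | Dmitriev et al. (2026a) |
| any | $\tilde O(1+\mathrm{DTC}/\epsilon)$ | Dmitriev et al. (2026b); Chen and Wang (2026) |
| random codes, $S=2$ | $\tilde O(\sqrt d/\epsilon^2)$ and $\tilde\Omega(\sqrt d)$ | Chen and Wang (2026) |
| early stopped, or bounded score (fixed parameters) | $d^{1/2+o(1)}\,\mathrm{polylog}(1/\epsilon)$ | **Theorem 1** |
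| any | $\tilde O(\min\{d,d^{2/3}S^{1/3}\})$ | **Theorem 2** |
| worst case | $\tilde\Omega(\min\{d,\sqrt{dS}\})$ | **Theorem 3** |

**Convergence Analysis of Discrete Diffusion Models.** Chen and Ying (2024) simulate the reverse chain by uniformization. Ren et al. (2024) and Liang et al. (2025) analyze $\tau$-leaping, for which Dmitriev et al. (2026a) show that linear dependence on $d$ is sharp. Bounds that adapt to the DTC are due to Dmitriev et al. (2026b), Wainwright (2026), and Chen and Wang (2026). Liang et al. (2026) use Gibbs correctors to improve the dependence on the accuracy.

**Query Complexity.** Xun and Price (2026) proved a $\tilde\Omega(\sqrt d)$ bound for Gaussian diffusion using random codes of unknown rate. Chen and Wang (2026) extended it to uniform diffusion and obtained $\tilde\Omega(d)$ for masked diffusion. Chen et al. (2026) and Wang and Zhang (2026) attained $\tilde O(\sqrt d)$ in the Gaussian case and determined the trade-off with score error. Our lower bounds adapt the random codes and likelihood-ratio cutoffs of these papers.

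**Borrowed Ideas.** Adding a mode variable and enforcing only global balance is the principle of lifted chains and event-chain Monte Carlo (Diaconis et al., 2000; Michel et al., 2014). Summing successively finer corrections is the principle of multilevel Monte Carlo (Giles, 2008). Leave-one-out conditionals are used by Gourevitch et al. (2026) and in the DTC bounds above. Our score movement bound telescopes a monotone functional, in the manner of Benton et al. (2024) and Dmitriev et al. (2026a).

## 3 Background on Score-Based Discrete Diffusion

The forward process $(X_t)$ starts from $X_0\sim p_{\rm data}$ and resamples each coordinate from $\pi$ at rate one. Let $q_t$ be the law of $X_t$, and let $\theta_t=1-e^{-t}$. Then

$$q_{t|0}(x\mid c)=\prod_{i=1}^d\Big(e^{-t}\mathbf 1\{x^i=c^i\}+\frac{\theta_t}S\Big),\qquad \partial_tq_t(x)=\frac1S\sum_{i,b}\big(q_t(x^{\backslash i}\odot b)-q_t(x)\big).\tag{1}$$

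The score is $s_t(x)_{i,b}=q_t(x^{\backslash i}\odot b)/q_t(x)$. Normalizing its $i$-th row gives the conditional law

$$\nu_t^i(b\mid x)=\mathbb P(X_t^i=b\mid X_t^{\backslash i}=x^{\backslash i}),$$

which does not depend on $x^i$. By (1),

$$\nu_t^i(b\mid x)\ge\theta_t/S,\qquad \theta_t/S\le s_t(x)_{i,b}\le S/\theta_t.\tag{2}$$

A score estimator $\hat s_t$ has positive entries, with $\hat s_t(x)_{i,x^i}=1$. One *evaluation* returns the array $\hat s_t(x)$ for one pair $(t,x)$. The score entropy error at time $t$ is

$$\mathcal E(t)=\frac1S\,\mathbb E_{x\sim q_t}D_I\big(s_t(x)\Vert\hat s_t(x)\big).$$

## 4 Problem Setting

**Score Bound.** Fix $\delta,\epsilon\in(0,1/2]$. The sampler is given a number $L\ge2$ such that

$$s_t(x)_{i,b}\le L\quad\text{for all }t\ge\delta\text{ and all }x,i,b.\tag{3}$$

By (2), $L=2S/\delta$ is always valid. If $p_{\rm data}$ has full support and score at most $L$, as in Assumption 2 of Zhang et al., then this $L$ is valid for every $\delta$. Indeed, the forward kernel is a convolution on $\mathbb Z_S^d$, so it preserves the inequalities $p(\cdot+ce_i)\le Lp(\cdot)$. We set

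$$\ell=\big\lceil100\log\big(dSL/(\delta\epsilon)\big)\big\rceil .$$

**Time Points.** Cover $[\delta,\log(d/\epsilon)+2]$ by consecutive windows. The first starts at $\delta$, and a window starting at $t$ has length $\theta_t/(100\sqrt{d\ell})$. In each window $I$ place its $\ell$ Chebyshev nodes, and give each node $\tau$ the weight $w_\tau=|I|/\ell$. The set $\mathcal T$ of all nodes has size $O(\sqrt d\,\ell^{5/2})$. The sampler evaluates the score only at times in $\mathcal T$.

For $\tau\in\mathcal T$, let $\hat\nu^i_\tau(\cdot\mid x)$ be the normalized $i$-th row of $\hat s_\tau(x)$. For other $t$, define $\hat\nu_t^i(\cdot\mid x)$ by polynomial interpolation at the nodes of the window containing $t$. Computing these vectors for all $i$ at one pair $(t,x)$ takes $\ell$ evaluations.

**Parameters.** The sampler has a depth $J$, block counts $n_1,\dots,n_J$, a cap $\Gamma$ and a scale $M$. We use two settings.

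* *Setting I.* With $m=\max\{2,\lceil\sqrt{\log d/(2\log L)}\rceil\}$, take
$$J=m-1,\quad n_j=\lceil d^{1/m}\rceil^j,\quad\Gamma=\infty,\quad M=L^2\sqrt d\;e^{\sqrt{2\log d\,\log L}}.$$
* *Setting II.* With $n_1=\max\{2,\lceil(d/S)^{1/3}\rceil\}$, take
$$J=1+\lceil\log_2n_1\rceil,\quad n_j=2^{j-1}n_1,\quad\Gamma=2,\quad M=d^{2/3}\min\{S,d\}^{1/3}.$$

The sampler keeps an internal clock $t_k=\delta+kh$, $0\le k\le K$, where $h=\delta\epsilon/(d^2\ell n_J)$ and $K=\lceil\log(d/\epsilon)/h\rceil$.

**Blocks and Anchors.** Put $n_0=1$ and $n_{J+1}=n_J$. Take a tree with root $o$ in which each node of depth $j\le J$ has $n_{j+1}/n_j$ children. Assign each coordinate to an independent uniform leaf, and let $B_v$ be the set of coordinates assigned to the subtree of $v$. Draw $z\sim\pi^d$. The blocks and $z$ are drawn once and then kept fixed.

The *anchor* $x_v$ equals $z$ on $B_v$ and equals $x$ elsewhere. Let $v(i,j)$ be the node of depth $j$ whose block contains $i$. For $j\in[J]$ let $u_j=-\log(1-1/n_j)$, and let $u_{J+1}=0$. Given $(t,x)$, define

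$$\mu^i_0=\pi,\qquad\mu_j^i=\frac{\nu^i_{t+u_j}(\cdot\mid x_{v(i,j)})-\pi/n_j}{1-1/n_j}\quad(j\in[J]),\qquad\mu^i_{J+1}=\nu_t^i(\cdot\mid x),\tag{4}$$

and put $R^i_j(a,b)=\mu_j^i(b)/\mu_j^i(a)$.

**Rates.** All arrays below are indexed by pairs $a\ne b$ in $[S]$. We drop the index $i$ when it is clear. Set $A_{-1}=A_0\equiv1/S$, and for $1\le j\le J+1$ set

$$A_j(a,b)=\max\Big\{A_{j-1}(a,b),\ \min\big\{R_j(a,b)A_{j-1}(b,a),\ \Gamma A_1(a,b)\big\}\Big\}.\tag{5}$$

The cap $\Gamma A_1$ is omitted when $j=1$ or $j=J+1$. If the cap is absent or inactive for both $(a,b)$ and $(b,a)$, then

$$\mu_j(a)A_j(a,b)=\max\{\mu_j(a)A_{j-1}(a,b),\ \mu_j(b)A_{j-1}(b,a)\}=\mu_j(b)A_j(b,a).\tag{6}$$

Let $g_j=M/(Sn_j)$ for $j\in[J]$, and let $g_0=g_{J+1}=0$. Split the nonnegative increments as

$$G_j=A_j-A_{j-1},\qquad G_j^\flat=\min\{G_j,g_j\},\qquad G_j^\sharp=G_j-G_j^\flat .$$

For an array $G$, put

$$\mathcal D^i[G]=\sum_{b\ne x^i}\big(R^i_{J+1}(x^i,b)\,G(b,x^i)-G(x^i,b)\big).$$

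For a node $v$ of depth $j$, define

$$V_v=\sum_{i\in B_v}\mathcal D^i[A^i_{j-1}],\quad U_v=\sum_{i\in B_v}\mathcal D^i[G_j^{\flat,i}],\quad\kappa_v=\frac1{g_j}\sum_{i\in B_v}\sum_{b\ne x^i}G_j^{\flat,i}(x^i,b)^2+\frac{5Sg_j\ell}{\theta_t},$$

except that $\kappa_v=0$ at the root and at the leaves. Finally, let $\Lambda=6M\ell/\theta_t$.

The sampler computes these quantities with $\hat\nu$ in place of $\nu$. In doing so it raises every entry of (4) to at least $1/(SL)$ and clips every ratio $R_j$ to $[1/L,L]$. We mark the results with hats.

**Algorithm.** The sampler is a random walk on triples $(k,x,\text{mode})$. It starts in clock mode with $k=K-1$ and $x\sim\pi^d$. At each step it picks an available move with probability proportional to the hatted version of the weight below. Here $t=t_k$, and $j$ is the depth of $v$.

| Mode | Move | Weight |
|---|---|---|
| clock | decrease $k$ by one (if $k=0$, output $x$) | $1/h$ |
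| clock | rest at $o$ | $\min\{(V_o)_+,\Lambda\}$ |
| rest at $v$ | rest at a child $v'$ | $(V_{v'})_+$ |
| rest at $v$ | rest at the parent (clock mode if $v=o$) | $(V_v)_-$ |
| rest at $v$ | set $x^i$ to $b\ne x^i$, for $i\in B_v$ | $G_j^{\sharp,i}(x^i,b)$ |
| rest at $v$ | fly at $v$ | $(\kappa_v-U_v)_+$ |
| fly at $v$ | set $x^i$ to $b\ne x^i$, for $i\in B_v$ | $G_j^{\flat,i}(x^i,b)$ |
| fly at $v$ | rest at $v$ | $\kappa_v$ |

The sampler also stops and outputs the current $x$ if all weights vanish, or if it would exceed a budget of $M\ell^6/\epsilon$ evaluations. We write $\hat p$ for the law of the output.

The three modes have different costs.

* A step at rest needs $\hat\nu$ at $x$ and at the anchors on the path to $v$. This takes at most $(J+1)\ell$ evaluations.
* A step in flight is free. Its arrays depend only on those anchors, which do not change when coordinates in $B_v$ change.
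* A clock step draws a uniform number in $[0,1]$ and enters the tree if the number is below the probability of that move. This probability is at most $h\Lambda/(1+h\Lambda)$. We compute it, using $\ell$ evaluations, only when the number falls below this bound.

## 5 Main Results

We measure the score error by a weighted sum over the predefined time points.

**Assumption 1 (Score estimation error).** $\sum_{\tau\in\mathcal T}w_\tau\,\mathcal E(\tau)\le\epsilon_{\rm score}$.

**Theorem 1.** *Suppose Assumption 1 holds and $L$ satisfies (3). In Setting I, where $M=L^2\sqrt d\,e^{\sqrt{2\log d\log L}}$,*

$$D_{\rm TV}(q_\delta,\hat p)\lesssim\epsilon+SL^3M\ell^5\sqrt{\epsilon_{\rm score}}.$$

*If the second term is at most $\epsilon$, the expected number of evaluations is $O(M\ell^6)$.*

The proof is in Appendix A.1. Note that $M=d^{1/2+o(1)}$ whenever $L=d^{o(1)}$. With $L=2S/\delta$, the theorem covers every data distribution under early stopping. If the data score is bounded by $L$, we may take $\delta=\epsilon/d$ and replace $q_\delta$ by $p_{\rm data}$, because $D_{\rm TV}(p_{\rm data},q_\delta)\le d\delta$.

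The cost in Theorem 1 becomes large when $L$ is polynomial in $d$. The cost in the next theorem depends on $L$ only through a logarithm.

**Theorem 2.** *Let $p_{\rm data}$ be arbitrary. Take $\delta=\epsilon/d$ and $L=2S/\delta$, and suppose Assumption 1 holds. In Setting II,*

$$D_{\rm TV}(p_{\rm data},\hat p)\lesssim\epsilon+(dS/\epsilon)^7\sqrt{\epsilon_{\rm score}}.$$

*If the second term is at most $\epsilon$, the expected number of evaluations is*

$$O\big(d^{2/3}\min\{S,d\}^{1/3}\log^6(dS/\epsilon)\big).$$

The proof is also in Appendix A.1. We have not optimized the exponent $7$. Since the costs are polylogarithmic in $1/\epsilon$, passing to KL divergence changes them only by logarithmic factors.

**Corollary 1.** *In either theorem, suppose the second term is at most $\epsilon$, and let $q$ be the target law. Replace the output by a uniform sample with probability $\epsilon$. The resulting law $p'$ satisfies $D_{\rm KL}(q\Vert p')\lesssim\epsilon\,(d\log S+\log(1/\epsilon))$.*

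Our lower bounds apply to all randomized adaptive algorithms that access the data only through score evaluations.

**Theorem 3.** *There are universal constants $c,C>0$ with the following property. Let $d\ge C$, $0\le\delta\le1/100$ and $\eta,t_{\min}\in(0,1/2]$. Consider an algorithm that evaluates the score at times $t\ge t_{\min}$. Suppose that, for every $p_{\rm data}$ and every admissible estimator, it makes at most $N$ evaluations in expectation and its output is within $1/10$ of $q_\delta$ in TV.*

*(a) If admissible means $\sup_{t\ge t_{\min}}\mathcal E(t)\le\eta$, then*

$$N\ge\frac{c\,\min\{d,\sqrt{dS}\}}{\log^2(dS/(\eta t_{\min}))}.$$

*(b) Let $S=2$ and $\eta\ge C\log(1/t_{\min})/\sqrt d$. If admissible means $\int_{t_{\min}}^\infty\mathcal E(t)\,dt\le\eta$, then $N\ge c\,d\eta/\log(1/t_{\min})$.*

The proof is in Appendix A.3. Part (a) shows that Theorem 2 is optimal up to logarithms when $S\ge d$. Part (b) shows that a polynomial saving over $d$ is impossible unless the score error is polynomially small.

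**Corollary 2.** *Fix $S\ge2$ and $0<\delta\le1/100$, and allow all estimators with $\sup_{t\ge\delta}\mathcal E(t)\le d^{-2}$. The optimal worst-case expected number of evaluations for sampling $q_\delta$ within TV distance $1/10$ is $d^{1/2+o(1)}$.*

**Comparison with Zhang et al. (2025) and Later Work.** Corollary 1 of Zhang et al. prescribes at least of order $\sqrt{S^3d/(\delta\epsilon)}$ time points. We use $\tilde O(\sqrt d)$, with only logarithmic dependence on $S$, $1/\delta$ and $1/\epsilon$. The larger gain is in evaluations. Their bound, like every earlier bound for general data in Table 1, is linear in $d$ in the worst case even with exact scores. The earlier samplers keep two advantages: they tolerate a score error that does not shrink with $d$, and the adaptive ones are faster when the DTC is small.

## 6 Overview of Key Proof Techniques

This section is an informal guide. The proofs are in the appendices.

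**Flows in Place of Path Measures.** We do not approximate the trajectory of the reverse CTMC. Instead, we multiply each weight in the algorithm by $hq_t(x)$ and show that the result is nearly a conserved flow from $\pi^d$ to $q_\delta$. A walk that follows such a flow ends with nearly the law $q_\delta$, and the flow on an edge bounds the expected use of that edge. The unknown factor $q_t(x)$ cancels from the transition probabilities.

**Flights.** Running the frozen rates $G^\flat$ changes $q_t(x)$ at relative speed $U_v$, which the score at $x$ determines. Flights that start at rate $\kappa_v-U_v$ and end at rate $\kappa_v$ have exactly this effect, provided $\kappa_v\ge U_v$. The quantity $U_v$ is a posterior average of sums of independent centered terms. So $\kappa_v$, which governs the number of evaluations, can be about the Euclidean norm of the rates. The number of jumps is their sum, which is much larger.

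**Score Movement Bound.** An anchor of depth $j$ is $x$ with extra noise of duration about $1/n_j$. On average over time, it predicts each conditional law with squared error about $1/n_j$. The corrections at depth $j$ therefore have total squared size about $d/n_{j-1}$, spread over $n_j$ blocks. Their Euclidean norms sum to about $\sqrt{dn_j/n_{j-1}}$ at most. Corrections can only add rates, so the arrays $A_j$ may grow by a factor $L$ per level. Setting I limits this growth by using few levels. Setting II caps it and pays separately for the symbols that the anchors predict badly.

## 7 Conclusion and Future Work

With accurate scores and an alphabet polynomially smaller than $d$, uniform discrete diffusion can sample any distribution with polynomially fewer than $d$ evaluations. For a fixed alphabet and a fixed small early-stopping time, the optimal exponent is $1/2$.

Several questions remain open. When the target is an arbitrary $p_{\rm data}$ and $S<d$, there is a gap between $\sqrt{dS}$ and $d^{2/3}S^{1/3}$. We do not know whether the factor $d^{o(1)}$ in Theorem 1 can be made polylogarithmic. That theorem asks for score error about $1/d$, while Theorem 3(b) only shows that about $1/\sqrt d$ is necessary. It would also be useful to combine our sampler with adaptivity to the DTC.

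## References

* J. Austin, D. Johnson, J. Ho, D. Tarlow, R. van den Berg (2021). Structured denoising diffusion models in discrete state-spaces. NeurIPS.
* J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR.
* A. Campbell et al. (2022). A continuous time framework for discrete denoising models. NeurIPS.
* F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang (2026). Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
* H. Chen, L. Ying (2024). Convergence analysis of discrete diffusion model: exact implementation through uniformization. arXiv:2402.08095.
* S. Chen, L. Wang (2026). Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539.
* P. Diaconis, S. Holmes, R. Neal (2000). Analysis of a nonreversible Markov chain sampler. Ann. Appl. Probab. 10.
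* D. Dmitriev, Z. Huang, Y. Wei (2026a). Efficient sampling with discrete diffusion models: sharp and adaptive guarantees. arXiv:2602.15008.
* D. Dmitriev, Z. Huang, Y. Wei (2026b). Provably adaptive sampling with uniform and remasking discrete diffusion models. arXiv:2608.23554.
* M. Giles (2008). Multilevel Monte Carlo path simulation. Oper. Res. 56.
* S. Gourevitch et al. (2026). Uniform diffusion models revisited: leave-one-out denoiser and absorbing state reformulation. arXiv:2605.22765.
* T. S. Han, S. Verdú (1993). Approximation theory of output statistics. IEEE Trans. Inf. Theory 39.
* Y. Liang et al. (2025). Discrete diffusion models: novel analysis and new sampler guarantees. arXiv:2509.16756.
* Y. Liang, N. Shroff, Y. Liang (2026). From scores to Gibbs correctors: accelerating uniform-rate discrete diffusion models. arXiv:2605.27352.
* A. Lou, C. Meng, S. Ermon (2024). Discrete diffusion modeling by estimating the ratios of the data distribution. ICML.
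* M. Michel, S. Kapfer, W. Krauth (2014). Generalized event-chain Monte Carlo. J. Chem. Phys. 140; arXiv:1309.7748.
* Y. Ren, H. Chen, G. Rotskoff, L. Ying (2024). How discrete and continuous diffusion meet. arXiv:2410.03601.
* T. Rivlin (1974). *The Chebyshev Polynomials.* Wiley.
* M. Wainwright (2026). The information geometry of product-reference discrete diffusion. arXiv:2608.28949.
* S. Wang, X. Zhang (2026). Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
* Z. Xun, E. Price (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.
* Z. Zhang, Z. Chen, Q. Gu (2025). Convergence of score-based discrete diffusion models: a discrete-time analysis. ICLR; arXiv:2410.02321.

## A Main Proofs

### A.1 Proof of Theorems 1 and 2

For a quantity $f$ depending on $t$, $x$, the blocks and $z$, write

$$\langle f\rangle=h\sum_{k=0}^{K-1}\mathbb Ef .$$

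In the $k$-th term, $t=t_k$ and $x\sim q_{t_k}$ is independent of the blocks and $z$. The parameter choices and the inequality $1/\theta_t\le1+1/t$ give

$$\langle1\rangle\le\ell,\qquad\langle1/\theta_t\rangle\lesssim\ell,\qquad J\le\ell,\qquad\sqrt d\le M\le d^{3/2}L^3.\tag{7}$$

In Setting I, $m$ lies between $m_*=\sqrt{\log d/(2\log L)}$ and $m_*+2$. Hence

$$M\ge L^md^{1/2+1/(2m)}.\tag{8}$$

Fix the blocks and $z$. A *flow* assigns a real number to each move of the walk, and $\Vert\cdot\Vert$ denotes the sum of the absolute values. For a state $\omega$, let $\mathrm{Out}(\omega)$ be the flow leaving it. Let $\mathrm{In}(\omega)$ be the flow entering it plus its initial probability. The *imbalance* of the flow is $\sum_\omega|\mathrm{In}(\omega)-\mathrm{Out}(\omega)|$.

We use three flows. Each gives a move out of $(k,x,\cdot)$ the value $hq_{t_k}(x)$ times a weight.

* $\hat\Phi$ uses the sampler's weights.
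* $\Phi$ uses the weights computed from the exact conditionals.
* $\Phi^\circ$ is $\Phi$ with $\min\{(V_o)_+,\Lambda\}$ replaced by $(V_o)_+$ and $(\kappa_v-U_v)_+$ replaced by $\kappa_v-U_v$. It may take negative values.

We need six lemmas, which are proved in Appendix B.

**Lemma 1 (Following a flow).** *Consider the walk that moves in proportion to a nonnegative flow, and that is killed on each arrival at a state $\omega$ with probability $(1-\mathrm{Out}(\omega)/\mathrm{In}(\omega))_+$. The expected number of uses of each move is at most its flow. The probability of being killed is at most the imbalance.*

**Lemma 2 (Conservation).** *The imbalance of $\Phi^\circ$ is at most $4\epsilon$.*

**Lemma 3 (Frozen rates).** *Let $B\subseteq[d]$ and $g>0$. For $i\in B$, let $G^i$ be an array with entries in $[0,g]$ that depends on $x$ only through the coordinates outside $B$. Put*

$$U=\sum_{i\in B}\mathcal D^i[G^i],\qquad Y=\frac1g\sum_{i\in B}\sum_{b\ne x^i}G^i(x^i,b)^2,\qquad\lambda=\frac{\theta_t}{5Sg}.$$

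*Then $\mathbb E_{x\sim q_t}(U-Y-\ell/\lambda)_+\le e^{-\ell}/\lambda$.*

For a fixed coordinate $i$, write $\mu=\mu_{J+1}$. Set $H_0=1$, and for $1\le j\le J+1$ define

$$e_j(a)=\Big|\sqrt{\mu(a)/\mu_j(a)}-1\Big|,\qquad H_j=\sum_a\Big(\mu_j(a)+\frac1S\Big)e_j(a)^2 .$$

In particular $H_{J+1}=0$.

**Lemma 4 (Score movement bound).** *Each $\mu_j$ is a probability vector with entries at least $\theta_t/S$ and ratios at most $L$. Moreover, $\langle H_j\rangle\le3\ell/n_j$ for $0\le j\le J$.*

**Lemma 5 (Size of the corrections).** *For coordinate $i$, let*

$$c^i=\sum_{a\ne b}\mu(a)\Big(\sum_{j=1}^J\min\{G_j(a,b),\,G_j(a,b)^2/g_j\}+G_{J+1}(a,b)\Big).$$

*In both settings, $\sum_i\langle c^i\rangle\lesssim M\ell^3$.*

**Lemma 6 (Stability).** *Let $\bar A=L^m$ in Setting I and $\bar A=2L^2$ in Setting II. Put $\mathcal R=SL^3\bar A\,\ell^5\sqrt{d\,\epsilon_{\rm score}}$. Then $\mathbb E\Vert\hat\Phi-\Phi\Vert\lesssim\epsilon+\mathcal R$.*

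*Proof of Theorems 1 and 2.* We show that $D_{\rm TV}(q_\delta,\hat p)\lesssim\epsilon+\mathcal R$, and that the expected cost is $O(M\ell^6)$ when $\mathcal R\lesssim\epsilon$. We may assume $\mathcal R\lesssim1$.

*Step 1: the flow is nearly conserved.* Apply Lemma 3 to each node of depth $j\in[J]$, with $B=B_v$, $G^i=G_j^{\flat,i}$ and $g=g_j$. This gives

$$\mathbb E(U_v-\kappa_v)_+\le\frac{5Me^{-\ell}}{n_j\theta_t}\le\mathbb E\kappa_v.\tag{9}$$

Apply it also with $B=[d]$, $G^i=A_0$ and $g=M/S$. Then $Y\le d/M\le M$, so $Y+\ell/\lambda\le\Lambda$ and $\mathbb E(V_o-\Lambda)_+\le5Me^{-\ell}/\theta_t$. Summing over the nodes and using (7),

$$\mathbb E\Vert\Phi-\Phi^\circ\Vert\le5(J+1)Me^{-\ell}\langle1/\theta_t\rangle\lesssim\epsilon .$$

Together with Lemma 6, this gives

$$\mathbb E\Vert\hat\Phi-\Phi^\circ\Vert\lesssim\epsilon+\mathcal R.\tag{10}$$

By Lemma 2, the expected imbalance of $\hat\Phi$ is therefore $O(\epsilon+\mathcal R)$.

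Couple the sampler with the killed walk of Lemma 1 for $\hat\Phi$. The factor $hq_{t_k}(x)$ is common to all moves out of a state. So the two walks agree until the killing occurs or the budget runs out. A state whose weights all vanish kills the walk with probability one.

The killed walk ends almost surely, since its expected number of moves is finite. It is killed with probability $O(\epsilon+\mathcal R)$. It outputs $x$ with probability at most $q_\delta(x)$, which is the flow on that output move.

*Step 2: the cost of the killed walk.* For $v$ of depth $j$, put

$$C_v=\kappa_v+\sum_{i\in B_v}\sum_{b\ne x^i}G_j^{\sharp,i}(x^i,b),\qquad D_v=\sum_{i\in B_v}\mathcal D^i[G_j^i].$$

The exact arrays of coordinate $i$ do not depend on $x^i$, and the law of $x^i$ given everything else is $\mu$. Also $(G_j^\flat)^2/g_j+G_j^\sharp=\min\{G_j,G_j^2/g_j\}$ for $j\in[J]$. Hence, by Lemma 5,

$$\sum_v\langle C_v\rangle=\sum_i\langle c^i\rangle+5JM\ell\langle1/\theta_t\rangle\lesssim M\ell^3 .$$

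If an array $G$ does not depend on $x^i$, then both parts of $\mathcal D^i[G]$ have conditional mean $\sum_{a\ne b}\mu(a)G(a,b)$. Thus $\mathbb EU_v=\mathbb ED_v=0$, and (9) gives

$$\mathbb E|D_v|=2\mathbb E(D_v)_+\le2\mathbb E(U_v)_++2\mathbb E(C_v-\kappa_v)\le4\mathbb EC_v .$$

By (6), $\mathcal D^i[A^i_{J+1}]=0$. Telescoping shows that $-V_v$ is the sum of $D_{v'}$ over $v$ and its descendants. Therefore $\sum_v\langle|V_v|\rangle\le4(J+2)\sum_v\langle C_v\rangle$.

The expected signed total of $\Phi^\circ$ over moves out of rest states is thus at most $\sum_v\langle|V_v|+C_v\rangle\lesssim M\ell^4$. By (10), the same bound holds for $\hat\Phi$. By Lemma 1, the steps at rest use $O(M\ell^6)$ evaluations in expectation.

The flow out of the clock states with index $k$ is at most $1+h\Lambda$. So the clock steps use at most $\ell\langle\Lambda\rangle\lesssim M\ell^3$ evaluations in expectation.

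*Step 3: conclusion.* By Markov's inequality, the killed walk exceeds the budget with probability $O(\epsilon)$. Consider the event that it is not killed and stays within the budget. On this event the sampler's output has a sub-probability law that is at most $q_\delta$ pointwise and has mass $1-O(\epsilon+\mathcal R)$. Hence $D_{\rm TV}(q_\delta,\hat p)\lesssim\epsilon+\mathcal R$.

After the killing, the sampler makes at most $M\ell^6/\epsilon$ evaluations. If $\mathcal R\lesssim\epsilon$, these contribute $O(M\ell^6)$ in expectation.

In Setting I, (8) gives $\bar A\sqrt d\le M$, which proves Theorem 1. In Theorem 2 we have $L=2dS/\epsilon$ and $\ell\lesssim\log(dS/\epsilon)$, so $\mathcal R\lesssim(dS/\epsilon)^7\sqrt{\epsilon_{\rm score}}$. Finally, $D_{\rm TV}(p_{\rm data},q_\delta)\le\mathbb P(X_\delta\ne X_0)\le d\delta=\epsilon$. $\square$

### A.2 Proof of Corollaries 1 and 2

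In Corollary 1, $D_{\rm TV}(q,p')\lesssim\epsilon$ and $p'\ge\epsilon S^{-d}$. For $u\ge v>0$ we have $u\log(u/v)\le(u-v)(1+\log(u/v))$. Apply this at the points where $q\ge p'$. The other points contribute nothing positive to the KL divergence.

In Corollary 2, take $\epsilon$ to be a small constant and $L=2S/\delta$. Assumption 1 holds with $\epsilon_{\rm score}=\ell d^{-2}$, so the second term in Theorem 1 is $d^{-1/2+o(1)}$. This proves the upper bound. The lower bound is Theorem 3(a) with $t_{\min}=\delta$. $\square$

### A.3 Proof of Theorem 3

**The instance.** Let $\rho_0$ be uniform on $\{1,2\}^d$, and let $\rho_t$ be its forward marginal. Draw $r$ uniformly from $\{1,\dots,\lfloor d/4\rfloor\}$. Draw $n=2^r$ independent codewords $c_l\sim\rho_0$. Set

$$\bar q_t=\frac1n\sum_{l=1}^nq_{t|0}(\cdot\mid c_l),\qquad p_{\rm data}=\frac{\rho_0+\bar q_0}2,\qquad\iota(c,x)=\log\frac{q_{t|0}(x\mid c)}{\rho_t(x)} .$$

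Note that $\mathbb E_{c\sim\rho_0}e^{\iota(c,x)}=1$. In each part we declare some pairs $(t,x)$ *exposed*. The estimator returns the true score at exposed pairs and the score of $\rho_t$ elsewhere.

Suppose that every fixed pair is exposed with probability at most $\beta$, and that the estimator is admissible with probability at least $0.9$. We claim that $N\gtrsim1/\beta$.

Let $\mathcal N$ be the set of points within Hamming distance $d/10$ of a codeword. Markov's inequality gives $\bar q_\delta(\mathcal N)\ge0.9$, so $q_\delta(\mathcal N)\ge0.45$. With probability at least $0.9\,(0.35-0.1)>0.2$, the algorithm therefore outputs a point of $\mathcal N$ after at most $10N$ evaluations.

Now run it with the same random bits on the scores of $\rho_t$, for at most $10N$ evaluations. This run is independent of the instance. It agrees with the true run unless one of its queries is exposed. By Hoeffding's inequality, a fixed point lies in $\mathcal N$ with probability at most $2^{d/4}e^{-0.32d}$. Hence $0.2\le10N\beta+2^{d/4}e^{-0.32d}$, which proves the claim.

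**Part (a).** Put $\ell'=\log(dS/(\eta t_{\min}))$ and $L'=2S/t_{\min}\le e^{\ell'}$. By (2), all scores at times $t\ge t_{\min}$ lie in $[1/L',L']$.

For the forward process started from $\rho_0$, let $\bar\iota(x)=\mathbb E[\iota(X_0,x)\mid X_t=x]$. This is a sum over coordinates of terms in $[0,\log2]$. So it changes by less than $1$ between neighboring points.

The difference $\iota(X_0,X_t)-\bar\iota(X_t)$ is a sum of $d$ independent centered terms. The $i$-th term vanishes if $X_t^i\notin\{1,2\}$. Given $X_t^i\in\{1,2\}$, it takes two values at distance at most $\ell'$, according to whether $X_0^i=X_t^i$. The event $X_t^i\in\{1,2\}\setminus\{X_0^i\}$ has probability $\theta_t/S$. Each term is thus bounded by $\ell'$ and has variance at most $\ell'^2/S$.

Let $\Delta=C'\ell'^2(1+\sqrt{d/S})$ for a large constant $C'$. Bernstein's inequality gives

$$\mathbb P\big(|\iota(X_0,X_t)-\bar\iota(X_t)|>\Delta\big)\le e^{-10\ell'}.\tag{11}$$

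Expose $(t,x)$ if $|\bar\iota(x)-\log n|\le3\Delta$, or if some codeword has $\iota(c_l,x)\ge\log n+\Delta$. The first event has probability $O(\Delta/d)$ over $r$. The second has probability at most $e^{-\Delta}\le1/d$, by Markov's inequality and a union bound.

We now bound $\mathbb E\,\mathcal E(t)$ for fixed $r$. We have $D_I(u\Vert v)\le(u-v)\log(u/v)$. So an unexposed $x$ and a neighbor $y$ contribute at most $\ell'\,\Upsilon/S$ to $\mathcal E(t)$, where

$$\Upsilon=\big|\bar q_t(y)-\bar q_t(x)\rho_t(y)/\rho_t(x)\big| .$$

There are two kinds of unexposed points.

* Suppose $\bar\iota(x)>\log n+3\Delta$. Then $\iota(c_l,x)<\bar\iota(x)-2\Delta$ for every codeword. By (11), such points have expected $\bar q_t$-mass at most $e^{-10\ell'}$. Also $\Upsilon\le L'\bar q_t(x)$.
* Suppose $\bar\iota(x)<\log n-3\Delta$. Then $x$ and $y$ lie in $\Omega=\{\bar\iota\le\log n-2\Delta\}$, and $\Upsilon\le|\bar q_t-\rho_t|(y)+L'|\bar q_t-\rho_t|(x)$.

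For the second kind we use the soft-covering argument of Han and Verdú (1993). For $x\in\Omega$, split the average $\bar q_t(x)/\rho_t(x)=n^{-1}\sum_le^{\iota(c_l,x)}$ according to whether $\iota(c_l,x)\le\bar\iota(x)+\Delta$. The first part has variance at most $e^{-\Delta}$. The second has mean $\mathbb P(\iota>\bar\iota+\Delta\mid X_t=x)$. Hence

$$\mathbb E\sum_{x\in\Omega}|\bar q_t-\rho_t|(x)\le e^{-\Delta/2}+2e^{-10\ell'} .$$

Each point has fewer than $dS$ neighbors, so $\mathbb E\,\mathcal E(t)\lesssim d\ell'L'e^{-10\ell'}\lesssim\eta/d$.

Finally, at every time with $\mathcal E(t)>\eta$, expose all $x$. The estimator is now always admissible, and the exposure probability of a fixed pair has grown by $O(1/d)$. Thus $\beta\lesssim\Delta/d$, which proves (a).

**Part (b).** Now $\rho_t=\pi^d$, whose score is identically $1$. Let $\gamma>0$, and expose $(t,x)$ if some codeword has $e^{\iota(c_l,x)}>\gamma n$. By a union bound, this has probability at most

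$$\frac1{\lfloor d/4\rfloor}\,\mathbb E_{c\sim\rho_0}\sum_r2^r\,\mathbf 1\{2^r<e^{\iota(c,x)}/\gamma\}\lesssim\frac1{\gamma d}.$$

Fix $(t,x)$, and let $y_i$ be $x$ with coordinate $i$ flipped. Put

$$\chi(c)=\mathbf 1\{e^{\iota(c,x)}\le\gamma n\},\qquad\phi_i(c)=e^{\iota(c,y_i)-\iota(c,x)}-1 .$$

We have $D_I(u\Vert1)\le(u-1)^2$ and $q_t\ge\pi^d/2$. The contribution of $x$ to $\mathcal E(t)$ is therefore at most $\pi^d(x)$ times

$$\sum_i\Big(\frac1n\sum_le^{\iota(c_l,x)}\chi(c_l)\phi_i(c_l)\Big)^2 .$$

Let $\mathbb E_x$ denote expectation over $c$ under the posterior $e^{\iota(c,x)}\rho_0(c)$. Given $r$, the last display has mean at most

$$\sum_i\mathbb E_x\big[n^{-1}e^{\iota}\chi\,\phi_i^2\big]+\sum_i\big(\mathbb E_x[\chi\phi_i]\big)^2.\tag{12}$$

Under the posterior, the $\phi_i$ are independent and centered, with variance $\sigma_t^2=4/(e^{2t}-1)$. Since $\sum_r2^{-r}e^\iota\chi\le2\gamma$, the first sum in (12) has average $O(\gamma\sigma_t^2)$ over $r$.

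By Bessel's inequality, the second sum is at most $\sigma_t^2\,\mathrm{Var}_x(\chi)$. For independent posterior samples $c,c'$, we have $\mathrm{Var}_x(\chi)=\frac12\mathbb P(\chi(c)\ne\chi(c'))$. The number of $r$ with $\chi(c)\ne\chi(c')$ is $O(1+|\iota(c,x)-\iota(c',x)|)$. With $p=\theta_t/2$,

$$\mathrm{Var}_x(\iota)=dp(1-p)\log^2\frac{1-p}p\lesssim d .$$

So $\mathrm{Var}_x(\chi)$ has average $O(d^{-1/2})$ over $r$.

We conclude that $\mathbb E\,\mathcal E(t)\lesssim(\gamma+d^{-1/2})\sigma_t^2$. Also $\int_{t_{\min}}^\infty\sigma_t^2\,dt\lesssim\log(1/t_{\min})$. Take $\gamma$ to be a small constant times $\eta/\log(1/t_{\min})$. If $C$ is large, Markov's inequality makes the estimator admissible with probability at least $0.9$. Hence $N\gtrsim\gamma d$. $\square$

## B Omitted Proofs in Appendix A

We use two consequences of $\log u\le u-1$, obtained by taking $u=r^{-1/2}$ and $u=r^{1/2}$:

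$$r\log r-r+1\ge(\sqrt r-1)^2,\qquad r-1-\log r\ge(\sqrt r-1)^2.\tag{13}$$

### B.1 Proof of Lemma 1

Let $a_n(\omega)$ be the expected number of arrivals at $\omega$ within $n$ moves, counting the start as an arrival. Clearly $a_0\le\mathrm{In}$.

Suppose $a_n\le\mathrm{In}$. Then the expected number of departures from $\omega$ within $n+1$ moves is at most $\min\{\mathrm{In}(\omega),\mathrm{Out}(\omega)\}$. So each move is used at most as often as its flow, in expectation, and this gives $a_{n+1}\le\mathrm{In}$.

Letting $n\to\infty$ proves the first claim. It also bounds the killing probability by $\sum_\omega(\mathrm{In}(\omega)-\mathrm{Out}(\omega))_+$. $\square$

### B.2 Proof of Lemma 2

The exact arrays of coordinate $i$ do not depend on $x^i$. Hence the moves that change coordinate $i$ according to such an array $G$ bring a net flow $hq_t(x)\mathcal D^i[G]$ into a state with position $x$.

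We compute $\mathrm{In}-\mathrm{Out}$ in units of $hq_t(x)$. In flight at $v$, it equals $(\kappa_v-U_v)+U_v-\kappa_v=0$. At rest at a node $v$ of depth $j$, it equals

$$V_v-\sum_{v'\text{ child of }v}V_{v'}+U_v+\sum_{i\in B_v}\mathcal D^i[G_j^{\sharp,i}]=\sum_{i\in B_v}\mathcal D^i[A_j^i]-\sum_{v'\text{ child of }v}V_{v'} .$$

For $j\le J$ this vanishes because the blocks of the children partition $B_v$. For $j=J+1$ it vanishes by (6).

By (1), $q_tV_o=\partial_tq_t$. At the clock state $(k,x)$ we therefore have

$$\mathrm{In}-\mathrm{Out}=q_{t_{k+1}}(x)-q_{t_k}(x)-h\,\partial_tq_{t_k}(x),$$

with $\pi^d$ in place of $q_{t_K}$ when $k=K-1$. Equation (1) also gives $\Vert\partial_t^2q_t\Vert_1\le4d^2$ and $\Vert q_t-\pi^d\Vert_1\le2de^{-t}$. So the imbalance is at most $2d^2h^2K+2de^{-t_K}\le4\epsilon$. $\square$

### B.3 Proof of Lemma 3

Let $p_i$ be the law of $X_t^i$ given $X_0$, so that $p_i\ge\theta_t/S$. Define

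$$I_i(a)=\sum_{b\ne a}\frac{p_i(b)}{p_i(a)}G^i(b,a),\qquad O_i(a)=\sum_{b\ne a}G^i(a,b),\qquad Y_i(a)=\frac1g\sum_{b\ne a}G^i(a,b)^2,$$

and put $Z_i=\lambda(I_i-O_i-Y_i)(X_t^i)$. Bayes' rule gives $s_t(x)_{i,b}=\mathbb E[p_i(b)/p_i(x^i)\mid X_t=x]$. Therefore

$$\lambda(U-Y)=\mathbb E\Big[\sum_{i\in B}Z_i\Bigm|X_t=x\Big].$$

Condition on $X_0$ and on the coordinates of $X_t$ outside $B$. The arrays are then fixed, and the $Z_i$ are independent. Since $\mathbb EI_i=\mathbb EO_i$, we have $\mathbb EZ_i=-\lambda\mathbb EY_i$. Also $Z_i\le\lambda I_i\le1/5$. By Jensen's inequality,

$$\mathbb EI_i^2\le\frac S{\theta_t}\sum_a\Big(\sum_{b\ne a}p_i(b)G^i(b,a)\Big)^2\le\frac{Sg}{\theta_t}\,\mathbb EY_i .$$

Moreover, $0\le Y_i\le O_i$, and $O_i^2\le SgY_i$ by Cauchy–Schwarz. Hence

$$\mathbb EZ_i^2\le\lambda^2\,\mathbb E[I_i^2+4O_i^2]\le\lambda\,\mathbb EY_i=-\mathbb EZ_i .$$

The inequality $e^u\le1+u+u^2$ for $u\le1$ now gives $\mathbb Ee^{Z_i}\le1$. Independence and Jensen's inequality give $\mathbb Ee^{\lambda(U-Y)}\le1$. The lemma follows from $u_+\le e^{\lambda u}/\lambda$. $\square$

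### B.4 Proof of Lemma 4

For $t\ge\delta$ and $u>0$, let $\mu=\nu_t^i(\cdot\mid X_t)$ and $\bar\mu=\mathbb E[\mu\mid X_{t+u}^{\backslash i}]$. Coordinates are resampled independently, so

$$\nu_{t+u}^i(\cdot\mid X_{t+u})=e^{-u}\bar\mu+(1-e^{-u})\pi.\tag{14}$$

Each coordinate other than $i$ lies in $B_{v(i,j)}$ independently with probability $1/n_j=1-e^{-u_j}$. So $(x^{\backslash i},x_{v(i,j)}^{\backslash i})$ has the law of $(X_t^{\backslash i},X_{t+u_j}^{\backslash i})$. Comparing (4) with (14) identifies $\mu_j$ with $\bar\mu$ for $u=u_j$. In particular, $\mu_j$ is a mixture of vectors $\nu_t^i(\cdot\mid y)$. The first claim follows from (2) and (3).

Consider the convex function

$$\Psi(p)=\sum_a(p(a)-1/S)\log p(a)=D_{\rm KL}(p\Vert\pi)+D_{\rm KL}(\pi\Vert p).$$

It satisfies $0\le\Psi(p)\le\log(\max p/\min p)$. With $r=\mu/\bar\mu$, its Bregman divergence at $(\mu,\bar\mu)$ is

$$\sum_a\Big[\bar\mu\,(r\log r-r+1)+\frac1S(r-1-\log r)\Big](a).$$

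By (13), this is at least $H=\sum_a(\bar\mu(a)+1/S)(\sqrt{r(a)}-1)^2$. The linear term in the Bregman divergence has mean zero. Also, by (14) and convexity, $\Psi(\nu^i_{t+u})\le\Psi(\bar\mu)$. Writing $\psi(t)=\mathbb E\Psi(\nu_t^i(\cdot\mid X_t))$, we obtain

$$0\le\mathbb EH\le\mathbb E\Psi(\mu)-\mathbb E\Psi(\bar\mu)\le\psi(t)-\psi(t+u).$$

Thus $\psi$ is nonincreasing on $[\delta,\infty)$, with values in $[0,\log L]$. Round $u_j$ up to a multiple of $h$ and telescope. Since $u_j\le2/n_j$ and $h\le1/n_j$, this gives

$$\langle H_j\rangle\le(u_j+h)\log L\le3\ell/n_j .$$

The case $j=0$ is (7). $\square$

### B.5 Proof of Lemma 5

**Setting I.** There is no cap, so (6) holds at every level, and $A_j\le L^j/S$ by induction. Hence

$$G_j(a,b)=A_{j-1}(b,a)\,(R_j-R_{j-1})_+(a,b)\le\frac{L^{j-1}}S\,|R_j-R_{j-1}|(a,b).$$

Put $\bar e_j=\min\{1,e_j\}$. All ratios lie in $(0,L]$, so for $j\ge1$,

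$$|R_j-R_{J+1}|(a,b)\le L\min\Big\{1,\Big|\log\frac{R_j(a,b)}{R_{J+1}(a,b)}\Big|\Big\}\lesssim L\big(\bar e_j(a)+\bar e_j(b)\big).$$

From $\mu\le(1+e_j)^2\mu_j$ and $(1+e_j)\bar e_j\le2e_j$, we get

$$\frac1S\sum_{a\ne b}\mu(a)\,|R_j-R_{J+1}|^2(a,b)\lesssim L^2\sum_a\Big(\mu(a)+\frac1S\Big)\bar e_j(a)^2\le4L^2H_j .$$

For $j=0$, the left side is trivially at most $L^2H_0$. It follows that

$$\sum_{a\ne b}\mu(a)G_j(a,b)^2\lesssim\frac{L^{2j}}S(H_j+H_{j-1})\qquad(1\le j\le J+1).$$

Applying Cauchy–Schwarz at level $J+1=m$,

$$c^i\lesssim\frac{L^{2m}}M\sum_{j=1}^Jn_j(H_j+H_{j-1})+L^m\sqrt{H_J}.$$

We have $n_j/n_{j-1}\le2d^{1/m}$ and $n_J\ge d^{1-1/m}$. Lemma 4, (7) and (8) give

$$\sum_i\langle c^i\rangle\lesssim\frac{J\ell L^{2m}d^{1+1/m}}M+\frac{\ell L^md}{\sqrt{n_J}}\lesssim M\ell^2 .$$

**Setting II.** *A crude bound.* The cap gives $A_J\le2A_1$. By (6) at level $J+1$, the pair $(a,b)$ contributes to $c^i$ at most

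$$\mu(a)A_{J+1}(a,b)\le2\mu(a)A_1(a,b)+2\mu(b)A_1(b,a).$$

By (6) at level $1$,

$$\mu(a)A_1(a,b)\le2\big(1+e_1(a)^2\big)\frac{\mu_1(a)+\mu_1(b)}S.\tag{15}$$

For any $F\subseteq[S]$, the pairs that meet $F$ therefore contribute

$$O\Big(H_1+\sum_{a\in F}\big(\mu_1(a)+1/S\big)\Big).\tag{16}$$

Taking $F=[S]$ gives $c^i\lesssim1+H_1$. This proves the lemma when $S\ge d$, since then $M=d$.

From now on let $S<d$, so that

$$d/n_1\le M,\qquad dSn_1/M\le2M,\qquad n_J\ge n_1^2.\tag{17}$$

By the crude bound and Lemma 4, the times $t_k<1/n_1$ contribute $O(d\ell/n_1)=O(M\ell)$ to $\sum_i\langle c^i\rangle$.

*Bad symbols.* Let $\gamma=1/(32J)$. Call $a$ bad if $e_j(a)>\gamma$ for some $j\in[J]$, and good otherwise. For a bad symbol, take the least such $j$. Either $j=1$, or $\mu_1(a)\le2\mu(a)\le2(1+e_j(a))^2\mu_j(a)$. In both cases

$$\mu_1(a)+1/S\lesssim\gamma^{-2}\big(\mu_j(a)+1/S\big)e_j(a)^2 .$$

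By (16), the pairs containing a bad symbol contribute $O(J^2\sum_{j=1}^JH_j)$ to $c^i$.

*Good pairs.* Let $a$ and $b$ be good. For $2\le j\le J+1$,

$$\Big|\log\frac{R_j(a,b)}{R_{j-1}(a,b)}\Big|\le\Delta_j:=4\big(e_j(a)+e_j(b)+e_{j-1}(a)+e_{j-1}(b)\big)\le\frac1{2J}.$$

We claim that on this pair (6) holds at every level $j\ge1$, and $A_j\le e^{(j-1)/(2J)}A_1$. This is true for $j=1$. If it is true for $j-1$, then

$$R_j(a,b)A_{j-1}(b,a)=\frac{R_j(a,b)}{R_{j-1}(a,b)}A_{j-1}(a,b)\le e^{(j-1)/(2J)}A_1(a,b)<2A_1(a,b).$$

The same holds with $a$ and $b$ exchanged. So the cap is inactive, and the claim follows. The same display shows that $G_j\lesssim A_1\Delta_j$ for $j\ge2$.

On good symbols, all $\mu_j$ with $j\ge1$ are within a factor $2$ of $\mu$. Hence (15) gives

$$\sum_{\rm good}\mu(a)A_1(a,b)\lesssim1,\qquad\sum_{\rm good}\mu(a)A_1(a,b)\Delta_j^2\lesssim H_j+H_{j-1},$$

where the sums run over pairs of good symbols. Lemma 4 gives $G_1\le A_1\le1/\theta_t$. Therefore

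$$\sum_{\rm good}\mu(a)G_j(a,b)^2\lesssim\frac{H_j+H_{j-1}}{\theta_t}\quad(j\in[J]),\qquad\sum_{\rm good}\mu(a)G_{J+1}(a,b)\lesssim\sqrt{H_J},$$

where the second bound uses Cauchy–Schwarz.

*Summation.* Since $n_j=2n_{j-1}$ for $2\le j\le J$, we have shown that

$$c^i\lesssim\frac{Sn_1}{M\theta_t}+\frac S{M\theta_t}\sum_{j=1}^Jn_jH_j+J^2\sum_{j=1}^JH_j+\sqrt{H_J}.$$

Sum this over $i$ and over the times $t_k\ge1/n_1$. In the first term use $\langle1/\theta_t\rangle\lesssim\ell$, and in the second use $1/\theta_t\le2n_1$. By Lemma 4 and (17), the four terms contribute $O(M\ell)$, $O(JM\ell)$, $O(J^2M\ell)$ and $O(M\ell)$. Since $J\le\ell$, the lemma follows. $\square$

### B.6 Proof of Lemma 6

We first bound the interpolation error. Let $\tilde q_t^i$ be the law under which $y^{\backslash i}$ is distributed as $X_t^{\backslash i}$ and $y^i\sim\pi$ is independent. Put

$$\mathrm{err}(t)=\sum_i\mathbb E_{y\sim\tilde q_t^i}\big\Vert\hat\nu_t^i(\cdot\mid y)-\nu_t^i(\cdot\mid y)\big\Vert_1 .$$

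**Lemma 7 (Interpolation).** *For $t$ in a window $I$,*

$$\mathrm{err}(t)\lesssim\ell\sum_{\tau\in\mathcal T\cap I}\sqrt{d\,\mathcal E(\tau)}+d\ell e^{-0.4\ell}.$$

*Proof of Lemma 7.* First consider a node $\tau$. Let $s$ and $\hat s$ be the $i$-th rows of the true and estimated scores at $y$. Since $\Vert\sqrt s\Vert_2^2=1/\nu_\tau^i(y^i\mid y)$, (13) gives

$$\Vert\hat\nu^i_\tau-\nu^i_\tau\Vert_1\le2\Big\Vert\sqrt{\hat\nu^i_\tau}-\sqrt{\nu^i_\tau}\Big\Vert_2\le\frac{4\Vert\sqrt{\hat s}-\sqrt s\Vert_2}{\Vert\sqrt s\Vert_2}\le4\sqrt{\nu_\tau^i(y^i\mid y)\,D_I(s\Vert\hat s)} .$$

We have $\tilde q_\tau^i(y)\,\nu^i_\tau(y^i\mid y)=q_\tau(y)/S$. So Cauchy–Schwarz gives

$$\mathrm{err}(\tau)\le4\sqrt{d\,\mathcal E(\tau)}.\tag{18}$$

Next we show that $\nu_t^i(\cdot\mid y)$ is analytic and bounded near $I$ for most $y$. Let $t_*$ be the left endpoint of $I$, let $\theta=\theta_{t_*}$, and let $p_l$ be the law of $X_{t_*}^l$ given $X_0$. At a complex time $t_*+\zeta$, the $l$-th factor in (1) equals $p_l(a)(1+w\phi_l(a))$, where

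$$w=e^{-\zeta}-1,\qquad\phi_l(a)=1-\frac1{Sp_l(a)} .$$

Given $X_0$, the variables $\phi_l=\phi_l(X_{t_*}^l)$ are independent, centered and bounded by $1/\theta$.

For $|\zeta|\le5|I|$ we have $|w|\le\theta/(10\sqrt{d\ell})$. Put $\Pi_\zeta=\prod_{l\ne i}(1+w\phi_l)$. Using $|\log(1+u)-u|\le|u|^2$ for $|u|\le1/2$, we find

$$|\Pi_\zeta-1|\le\Xi-1,\qquad\Xi=\exp\Big(\frac\theta{10\sqrt{d\ell}}\Big|\sum_{l\ne i}\phi_l\Big|+\frac1{100\ell}\Big).$$

Hoeffding's lemma gives $\mathbb E\,\Xi^\ell\le3e^{\ell/200}$.

Let $\mathbb E_y$ denote expectation given $X_{t_*}^{\backslash i}=y^{\backslash i}$. Then

$$\frac{\tilde q^i_{t_*+\zeta}(y)}{\tilde q^i_{t_*}(y)}=\mathbb E_y\Pi_\zeta,\qquad\nu^i_{t_*+\zeta}(a\mid y)=\frac{\mathbb E_y[\Pi_\zeta\,p_i(a)(1+w\phi_i(a))]}{\mathbb E_y\Pi_\zeta}.$$

Call $y$ regular if $\mathbb E_y\Xi\le3/2$. For $t\in I$, the irregular points have $\tilde q_t^i$-mass at most

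$$\mathbb E_{y\sim\tilde q^i_{t_*}}\big[\mathbb E_y\Xi\cdot\mathbf 1\{\mathbb E_y\Xi>3/2\}\big]\le(2/3)^{\ell-1}\,\mathbb E\,\Xi^\ell\lesssim e^{-0.4\ell}.$$

For regular $y$, we have $|\mathbb E_y\Pi_\zeta-1|\le1/2$ on the disc $|\zeta|\le5|I|$. This has two consequences.

* For all $t,\tau\in I$, $\tilde q^i_t(y)\le3\tilde q^i_\tau(y)$.
* The vector $\nu^i_{t_*+\zeta}(\cdot\mid y)$ is analytic on the disc, with $1$-norm at most $5$. By Cauchy's estimate, its Taylor polynomial of degree $\ell-1$ has error $O(5^{-\ell})$ on $I$.

For $\ell$ Chebyshev nodes, the absolute values of the Lagrange basis polynomials sum to at most $1+\log\ell\le\ell$ on $I$ (Rivlin, 1974). So at a regular point, $\Vert\hat\nu_t^i-\nu_t^i\Vert_1$ is at most $\ell$ times the sum of the errors at the nodes, plus $O(\ell5^{-\ell})$. At an irregular point it is at most $\ell+1$. Take expectations, change measure from $\tilde q^i_t$ to $\tilde q^i_\tau$ on the regular points, sum over $i$, and apply (18). $\square$

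*Proof of Lemma 6.* Let

$$\xi^i=\sum_{j=1}^{J+1}\max_{a\ne b}\big|\log\hat R_j^i(a,b)-\log R_j^i(a,b)\big| .$$

Maxima and minima are $1$-Lipschitz in the supremum norm. So induction in (5) gives $|\log\hat A_j-\log A_j|\le\xi^i$ entrywise. All entries of $A_j$ and $\hat A_j$ are at most $\bar A/S$. Hence

$$|\hat A_j-A_j|\le\bar A\xi^i/S,\qquad|\hat R_j-R_j|\le L\xi^i .$$

Each entry of $G_j^\flat$, $G_j^\sharp$ and $(G_j^\flat)^2/g_j$ therefore changes by $O(\bar A\xi^i/S)$. Each term $\mathcal D^i[\cdot]$ changes by $O(L\bar A\xi^i)$. A coordinate lies in $J+2$ blocks, so

$$\mathbb E\Vert\hat\Phi-\Phi\Vert\lesssim\ell L\bar A\sum_i\langle\xi^i\rangle.\tag{19}$$

By Lemma 4, $\mu_j\ge1/(SL)$ and $R_j\in[1/L,L]$. So the sampler's two clipping operations do not increase the error. The $j$-th term of $\xi^i$ is thus at most $2SL\Vert\hat\nu^i_{t+u_j}-\nu^i_{t+u_j}\Vert_1$, taken at the point used in (4).

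For $j\le J$, that point is the anchor $x_{v(i,j)}$, whose law is $\tilde q^i_{t+u_j}$. For $j=J+1$ its law is $q_t$, and $q_t\le L\tilde q_t^i$ because $\nu_t^i\le L/S$. Therefore

$$\sum_i\langle\xi^i\rangle\le2SL^2\sum_{j=1}^{J+1}h\sum_{k=0}^{K-1}\mathrm{err}(t_k+u_j).\tag{20}$$

All times $t_k+u_j$ lie in the windows. Every window has length at least $h$, so for fixed $j$ it contains at most $2|I|/h$ of these times. Also $\sum_\tau w_\tau\le\ell$. Lemma 7, Cauchy–Schwarz and Assumption 1 give

$$h\sum_k\mathrm{err}(t_k+u_j)\lesssim\ell^2\sum_{\tau\in\mathcal T}w_\tau\sqrt{d\,\mathcal E(\tau)}+d\ell^2e^{-0.4\ell}\le\ell^{5/2}\sqrt{d\,\epsilon_{\rm score}}+d\ell^2e^{-0.4\ell}.$$

Substitute this into (20) and then into (19). The first term contributes $O(\mathcal R)$. The second contributes $O(SL^3\bar A\,d\,\ell^4e^{-0.4\ell})$. This is $O(\epsilon)$, because $\bar A\le2d^{3/2}L^3$ and $e^{-0.4\ell}\le(\delta\epsilon/(dSL))^{40}$. $\square$
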